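# LOWER COMPLEXITY BOUNDS FOR THE FIXED POINT PROBLEM OF ASYMPTOTICALLY PSEUDOCONTRACTIVE OPERATORS AND VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*The cost of finding a fixed point of a uniformly $L$-Lipschitz asymptotically pseudocontractive operator $T$ that also solves a Lipschitz quasimonotone variational inequality is studied in a separable infinite-dimensional Hilbert space. A fixed point solving the dual inequality is assumed to lie in the unit ball. Every method, deterministic or randomized, that makes $N$ evaluations of arbitrary powers of $T$ is shown to have worst-case expected residual at least $(t+\sqrt t)/5$, where $t=(L+1)/(N+1)$. This order is attained when $T$ itself is pseudocontractive, and for general $T$ when the residual is measured with a sufficiently high odd power. For a class of nonlinear involutions, the minimax error and the minimax residual are determined exactly.*

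## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f,T:H\to H$ be two operators. We consider the problem of finding $p\in C$ with

$$Tp=p\quad\text{and}\quad\langle f(p),x-p\rangle\ge0,\ \forall x\in C.\tag{1}$$

Schu [7] introduced asymptotically pseudocontractive operators together with an Ishikawa-type iteration for them, and Zhou [13] proved a weak convergence theorem for this iteration. Shen, Chen and Yao [8] treated (1) for such a $T$ and a quasimonotone $f$. They alternate a self-adaptive version of Tseng's method [10] with the step

$$\hat v_n=(1-\varrho_n)u_n+\varrho_nT^nu_n,\qquad v_n=(1-\sigma_n)u_n+\sigma_nT^n\hat v_n.\tag{2}$$

If $T$ is uniformly $L$-Lipschitz, their parameters are smaller than $1/L$. No rate is stated in [8]. For suitable constant parameters, its descent inequality bounds $\min_{1\le n\le N}\|u_n-T^nu_n\|$ by a multiple of $L/\sqrt N$. We ask how much can be gained by replacing (2) with any other procedure that evaluates powers of $T$.

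Such questions go back to Nemirovsky and Yudin [5]. Park and Ryu [6] found the exact minimax residual for contractions and nonexpansive operators. Optimal Halpern iterations in normed spaces are studied in [1], and methods using higher derivatives in [2]. For $L$-Lipschitz monotone equations, the optimal residual has order $L/N$ ([3, 12]). These lower bounds do not answer our question. The affine hard instances of [6, 12] have unbounded powers once they are rescaled into pseudocontractions with a large Lipschitz constant. Moreover, a single high power of a contraction locates its fixed point to any accuracy.

In this paper, we construct two families of nonlinear operators whose higher powers give no additional information.

- The first family satisfies $T^2=I$. On a class of such involutions, the minimax error is exactly $\gamma^N$ and the minimax residual is exactly $2\gamma^N/(1-\gamma^{N+1})$, where $\gamma=(L-1)/(L+1)$ (Theorem 3.1).
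- The second family satisfies $T^2=T$. It forces a residual of $\sqrt{(L+1)/(2N+2)}$ in (1), even when $f=0$ and $C$ is a known hyperplane (Theorem 3.2).

Here $H$ is separable and infinite-dimensional, and a fixed point solving the dual variational inequality lies in the unit ball. Together, the two families give a lower bound of order $L/N+\sqrt{L/N}$. We match it by an algorithm when $T$ is pseudocontractive, and for general $T$ when the residual is measured with a high odd power (Corollary 3.1). In these cases, for $N\ge L$, the guarantee $L/\sqrt N$ can be improved by a factor of order $\sqrt L$ and by no more.

## 2. Preliminaries

From now on, $H$ has an orthonormal basis $e_0,b_1,b_2,\dots$. We fix $L>1$ and a sequence $\{\tau_n\}\subset[1,\infty)$ with $\tau_n\to1$, and we put

$$\gamma=\frac{L-1}{L+1},\qquad\delta=\sqrt{1-\gamma^2},\qquad s^+=\max\{s,0\}.$$

An operator $T:H\to H$ is called

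(i) pseudocontractive if $I-T$ is monotone;

(ii) $\tau_n$-asymptotically pseudocontractive if $\tau_nI-T^n$ is monotone for all $n\ge1$;

(iii) uniformly $L$-Lipschitz if every $T^n$ is $L$-Lipschitz;

(iv) an involution if $T^2=I$, and idempotent if $T^2=T$.

An $L$-Lipschitz pseudocontraction of either type in (iv) satisfies (ii) and (iii), whatever $\{\tau_n\}$ is.

The operator $f$ is quasimonotone if $\langle f(y),x-y\rangle>0$ implies $\langle f(x),x-y\rangle\ge0$. We write $P_C$ for the metric projection onto $C$ and

$$Sol^d(C,f)=\{p\in C:\langle f(x),x-p\rangle\ge0,\ \forall x\in C\}.$$

An *$N$-round method* knows $L$, $\{\tau_n\}$, $C$ and $f$. In each of $N$ rounds it submits a batch of pairs $(x,n)\in H\times\{1,2,\dots\}$ and receives the vectors $T^nx$. The batch size is any fixed positive integer. At the end it returns a point $\bar x\in H$. All its choices are measurable functions of the earlier answers and of a random seed. The methods used for our upper bounds are deterministic and submit one pair per round.

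A *frame* is an orthonormal tuple $e=(e_1,\dots,e_M)$ in $e_0^\perp$. Given a frame, we write $x_i=\langle x,e_i\rangle$ for $0\le i\le M$. The next lemma is a form of the resisting oracle of [5]. Tolerances like $\xi$ were used against randomized methods in [11].

**Lemma 2.1.** *Let $M>N$ and $\xi>0$. Attach an operator $T_e$ to each frame $e$ of length $M$, so that these operators are all involutions or all idempotent. Suppose that for $1\le j\le M$ there is a continuous operator $T_{e,j}$, depending only on $e_1,\dots,e_j$, such that*

$$T_ex=T_{e,j}x\quad\text{whenever }|x_i|\le\xi\text{ for all }j\le i\le M.\tag{3}$$

*Then, for fixed $C$ and $f$ and any $N$-round method, there is a frame $e$ such that the output for $T_e$ satisfies $\max_{N<i\le M}|\bar x_i|\le\xi$ with probability at least $1-\xi$.*

*Proof.* Every query asks either for the query point itself or for its image under $T_e$. We simulate the method, using $T_{e,j}$ in place of $T_e$ in round $j$, and choose the frame along the way.

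Let $j\le N$, and suppose that $e_1,\dots,e_{j-1}$ have been chosen. They determine the query points of rounds $1,\dots,j$, which are finitely many random vectors $X$. For each of them, $\langle X,b_l\rangle\to0$ pointwise as $l\to\infty$, and hence in probability. Take for $e_j$ an unused $b_l$ such that

$$\mathbb P\big(\max_X|\langle X,e_j\rangle|>\xi\big)\le\xi/M.$$

For $N<j\le M$, do the same with $X$ ranging over all query points and the simulated output.

Outside an event of probability at most $\xi$, each query point $x$ of round $j$ satisfies $|x_i|\le\xi$ for all $i\ge j$, and the output satisfies this for all $i>N$. By (3), the simulation then coincides with the true run. ∎

Let $\mathcal I_L$ be the class of involutions $T$ of $H$ such that

$$\|(x+Tx)-(y+Ty)\|\le\gamma\|(x-Tx)-(y-Ty)\|,\quad\forall x,y\in H.\tag{4}$$

We build its members by a change of variables in the style of Minty [4].

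**Lemma 2.2.** *(i) Every $T\in\mathcal I_L$ is an $L$-Lipschitz pseudocontraction, and $S=I-\frac{\delta^2}{2}(I-T)$ is $\gamma$-Lipschitz. In particular, $T$ has exactly one fixed point.*

*(ii) Let $G:H\to H$ be $\gamma$-Lipschitz and even. Then $T(G(a)+a)=G(a)-a$ defines an operator $T\in\mathcal I_L$ with fixed point $G(0)$.*

*Proof.* (i) Write $x-y=c+a$ and $Tx-Ty=c-a$, so that (4) reads $\|c\|\le\gamma\|a\|$. Then $\langle c-a,c+a\rangle\le0$ and $\|c-a\|\le(1+\gamma)\|a\|\le L\|c+a\|$. Further, $Sx-Sy=c+\gamma^2a$ and

$$\|c+\gamma^2a\|^2-\gamma^2\|c+a\|^2=\delta^2(\|c\|^2-\gamma^2\|a\|^2)\le0.$$

(ii) By Banach's principle, $I+G$ is bijective, so $T$ is well defined. Since $G(a)-a=G(-a)+(-a)$, we have $T^2=I$. Inequality (4) is the Lipschitz condition on $G$, and $a=0$ gives the fixed point. ∎

The next two lemmas are known. We include short proofs valid in $H$.

**Lemma 2.3** ([6]). *Let $S:H\to H$ be $\gamma$-Lipschitz with fixed point $p$. Put $\varphi_n=\sum_{i=0}^n\gamma^{-2i}$, $u_0=0$ and $u_{n+1}=(1-1/\varphi_{n+1})Su_n$. Then*

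$$(\gamma^{-N}-\gamma)\|u_N-Su_N\|\le\delta^2\|p\|.$$

*Proof.* Let $v_n=Su_n$ and $V_n=\varphi_n\|u_n-v_n\|^2-\|v_n\|^2+\gamma^2\|u_n\|^2$. Write $\varphi=\varphi_{n+1}=1+\varphi_n/\gamma^2$ and $\lambda=1-1/\varphi$. Expanding gives

$$V_n=\gamma^2\varphi\|u_{n+1}-u_n\|^2+(\gamma^2\lambda-1)\|v_n\|^2,$$

$$V_{n+1}=\lambda\big[\varphi\|v_{n+1}-v_n\|^2+(\gamma^2\lambda-1)\|v_n\|^2\big].$$

Thus $V_{n+1}\le\lambda V_n$, and $V_0=0$ yields $V_N\le0$. Now apply the identity

$$\|v-\gamma^2u\|^2=\gamma^2\|u-v\|^2+\delta^2(\|v\|^2-\gamma^2\|u\|^2)$$

to $(u_N,v_N)$ and to $(u_N-p,v_N-p)$. Since $\gamma^2+\delta^2\varphi_N=\gamma^{-2N}$, the vector $w=v_N-\gamma^2u_N$ satisfies

$$\|w\|\ge\gamma^{-N}\|u_N-v_N\|,\qquad\|w-\delta^2p\|\le\gamma\|u_N-v_N\|.$$

The triangle inequality finishes the proof. ∎

**Lemma 2.4** ([3]). *Let $F:H\to H$ be monotone and $\Lambda$-Lipschitz, with $Fz^*=0$. Let $y_0=u$ and*

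$$y_{i+1/2}=\frac{u+i\,(y_i-\Lambda^{-1}Fy_i)}{i+1},\qquad y_{i+1}=\frac{u+i\,y_i}{i+1}-\Lambda^{-1}Fy_{i+1/2}.\tag{5}$$

*Then $\|Fy_m\|\le2\Lambda\|u-z^*\|/m$ for all $m\ge1$.*

*Proof.* We may take $\Lambda=1$ and $u=0$. Let $a,b,c$ be the values of $F$ at $y_i,y_{i+1/2},y_{i+1}$. By (5), the inequality $i(i+1)\langle c-a,y_{i+1}-y_i\rangle\ge0$ reads

$$(i+1)\langle c,y_{i+1}\rangle+(i+1)^2\langle c,b\rangle\le i\langle a,y_i\rangle+i(i+1)\langle a,b\rangle.$$

Add the Lipschitz inequality $\frac12(i+1)^2\|c-b\|^2\le\frac12\|ia-(i+1)b\|^2$. It follows that $\frac{i^2}{2}\|Fy_i\|^2+i\langle Fy_i,y_i\rangle$ is nonincreasing in $i\ge0$. Hence

$$\tfrac m2\|Fy_m\|^2\le-\langle Fy_m,y_m\rangle\le-\langle Fy_m,z^*\rangle\le\|Fy_m\|\,\|z^*\|.\qquad∎$$

## 3. Main results

Let $\mathcal P$ be the class of problems $(T,C,f)$ in which $T$ is uniformly $L$-Lipschitz and $\tau_n$-asymptotically pseudocontractive, $f$ is quasimonotone and $1$-Lipschitz, and the following conditions hold.

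(C1): $Fix(T)\cap Sol^d(C,f)$ contains a point of norm at most $1$, and $f$ has finitely many zeros in $C\setminus Sol^d(C,f)$.

(C2): If a sequence converges weakly to $x$ and $f$ tends to $0$ in norm along it, then $f(x)=0$.

These are conditions (C1) and (C2) of [8], with the Lipschitz constant of $f$ and the initial distance normalized by scaling. For $k\ge1$, define the residual

$$r_k(x)=\|x-T^kx\|+\|Q(x)\|,\qquad Q(x)=x-P_C\big[x-\tfrac12f(x)\big].\tag{6}$$

The operator $Q$ is $\frac52$-Lipschitz, and $r_1$ vanishes exactly at the solutions of (1). Put

$$\mathcal E_k(N)=\inf_{N\text{-round methods}}\ \sup_{(T,C,f)\in\mathcal P}\mathbb E\,r_k(\bar x).$$

In all lower bounds we take $C=e_0^\perp$ and $f=0$. Then $Sol^d(C,f)=C$, so (C2) and the finiteness requirement in (C1) hold, and $\|Q(x)\|=|x_0|$.

We begin with the fixed point problem alone.

**Theorem 3.1.** *Let $N\ge0$. With the infimum over all $N$-round methods and the supremum over all $T\in\mathcal I_L$ whose fixed point $p$ satisfies $\|p\|\le1$, we have*

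$$\inf\sup\mathbb E\|\bar x-p\|=\gamma^N,\qquad\inf\sup\mathbb E\|\bar x-T\bar x\|=\frac{2\gamma^N}{1-\gamma^{N+1}}.\tag{7}$$

*Both values are unchanged if we also require $p\in e_0^\perp$.*

*Proof.* Let $S$ be as in Lemma 2.2. The output $S^N0$ gives the first upper bound. Since $I-T=2\delta^{-2}(I-S)$, Lemma 2.3 gives the second.

For the lower bounds, fix $M>N$, $\theta\in(0,1)$, $\xi>0$ and a frame $e$ of length $M$. Put

$$R=\frac{\theta(1+\gamma^M)}{\gamma\sqrt{1-\gamma^{2M}}},\qquad\psi(s)=(|s|-\xi)^+.$$

For $a\in H$, define $s_0,\dots,s_M$ by the cyclic system

$$s_j=\big(\gamma s_{j-1}-\delta\psi(a_j)-2\xi/\delta\big)^+\quad(1\le j\le M),\qquad s_0=R-s_M.\tag{8}$$

The first $M$ equations make $s_M$ a $\gamma^M$-Lipschitz function of $s_0$. Hence (8) has a unique solution, which depends continuously on $\xi\ge0$. Set

$$g_j=\delta s_{j-1}+\gamma\psi(a_j),\qquad G(a)=\gamma\sum_{j=1}^Mg_je_j.\tag{9}$$

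First, we check that Lemma 2.2 applies. Clearly $G$ is even. Let $\Delta$ denote the difference between the values of a quantity at two points of $H$. The map $(s,q)\mapsto(\delta s+\gamma q,\gamma s-\delta q)$ is orthogonal, while $\psi$ and the positive part are $1$-Lipschitz. Therefore

$$(\Delta g_j)^2+(\Delta s_j)^2\le(\Delta s_{j-1})^2+(\Delta a_j)^2.\tag{10}$$

Summing over $j$ and using $\Delta s_0=-\Delta s_M$, we get $\|\Delta G\|\le\gamma\|\Delta a\|$.

Let $T_e\in\mathcal I_L$ be the corresponding involution, with fixed point $p=G(0)\in e_0^\perp$. For $a=0$ and $\xi=0$, the solution of (8) is $s_j=\gamma^jR/(1+\gamma^M)$. Thus the coordinates of $p$, which do not depend on the frame, satisfy

$$\lim_{\xi\to0}p_j=\frac{\theta\delta\gamma^{j-1}}{\sqrt{1-\gamma^{2M}}}\quad(1\le j\le M),\qquad\lim_{\xi\to0}\|p\|=\theta.\tag{11}$$

We take $\xi$ so small that $\|p\|\le1$.

Next, we verify (3). Write $x=a+G(a)$, so that $T_ex=x-2a$ and

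$$x_j=a_j+\gamma\delta s_{j-1}+\gamma^2\psi(a_j).\tag{12}$$

Suppose that $|x_j|\le\xi$. Since $-a_j\le\psi(a_j)+\xi$, (12) gives $\gamma\delta s_{j-1}\le\delta^2\psi(a_j)+2\xi$. By (8), we obtain

$$|x_j|\le\xi\ \Longrightarrow\ s_j=s_{j+1}=\dots=s_M=0\ \text{ and }\ s_0=R.\tag{13}$$

Suppose in addition that $|x_i|\le\xi$ for all $i>j$. For these $i$, (12) becomes $x_i=a_i+\gamma^2\psi(a_i)$. The right side is strictly increasing in $a_i$, and $a_i=x_i$ is a solution. So $a_i=x_i$ and $g_i=0$.

It follows that $G(a)=G_j(a)$, where $G_j$ is obtained by running the first $j$ equations of (8) from $s_0=R$ and keeping the first $j$ terms of (9). The map $G_j$ depends only on $e_1,\dots,e_j$, and it is $\gamma$-Lipschitz by (10). Hence $a=(I+G_j)^{-1}x$, and (3) holds with $T_{e,j}=I-2(I+G_j)^{-1}$.

Now fix a method and choose $e$ by Lemma 2.1. With probability at least $1-\xi$, we have $|\bar x_i|\le\xi$ for $N<i\le M$. On this event,

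$$\|\bar x-p\|\ge\Big(\sum_{i=N+1}^Mp_i^2\Big)^{1/2}-\xi\sqrt M.$$

Letting $\xi\to0$ and using (11), we see that the worst-case expected error is at least

$$\theta\Big(\frac{\gamma^{2N}-\gamma^{2M}}{1-\gamma^{2M}}\Big)^{1/2}.$$

Letting $\theta\to1$ and $M\to\infty$ proves the first equality in (7).

For the second, take $M=N+1$ and write $\bar x=a+G(a)$. On the same event, (13) gives $s_M=0$ and $s_0=R$. Iterating $s_j\ge\gamma s_{j-1}-\delta|a_j|-2\xi/\delta$, we find

$$\gamma^MR-\frac{2M\xi}{\delta}\le\delta\sum_{j=1}^M\gamma^{M-j}|a_j|\le\sqrt{1-\gamma^{2M}}\,\|a\|.$$

Recall that $\|\bar x-T_e\bar x\|=2\|a\|$. Letting $\xi\to0$ shows that the worst-case expected residual is at least

$$\frac{2\gamma^MR}{\sqrt{1-\gamma^{2M}}}=\frac{2\theta\gamma^N}{1-\gamma^{N+1}}.$$

It remains to let $\theta\to1$. ∎

**Remark 3.1.** The feedback $s_0=R-s_M$ plays the role of the signed cyclic shift in the affine example of [6]. The nonlinearity is essential here, since $(x+Tx)/2$ is a fixed point of any affine involution. Theorem 3.1 shows that, among operators satisfying (4), the extra information $T^2=I$ does not improve either of the two upper bounds.

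The values in (7) decay geometrically once $N$ exceeds $L$. The next result shows that adding even a trivial variational inequality rules out geometric decay on $\mathcal P$.

**Theorem 3.2.** *Let $N\ge0$, $k\ge1$, $C=e_0^\perp$ and $f=0$. For every $N$-round method,*

$$\sup_T\mathbb E\,r_k(\bar x)\ge\sqrt{\frac{L+1}{2(N+1)}},$$

*where $T$ ranges over the idempotent $L$-Lipschitz pseudocontractions of $H$ having a fixed point $p\in C$ with $\|p\|\le1$.*

*Proof.* Put $M=N+1$, $\kappa=\sqrt{(L+1)/2}$ and $\varepsilon=\kappa/\sqrt M$. Fix $\xi>0$ and a frame $e$ of length $M$. For $1\le i\le M$, let

$$\nu_i=e_0+\kappa e_i,\qquad\ell_i(x)=\varepsilon-2i\kappa\xi-\langle\nu_i,x\rangle.$$

Define the running maxima and their increments by

$$\mu_0=0,\qquad\mu_i=\max\{\mu_{i-1},\ell_i\},\qquad\pi_i=\mu_i-\mu_{i-1},$$

and set

$$T_ex=x+\sum_{i=1}^M\pi_i(x)\nu_i=x+\mu_M(x)e_0+\kappa\sum_{i=1}^M\pi_i(x)e_i.\tag{14}$$

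First, $T_e$ is idempotent. Indeed, it fixes $x$ exactly when $\ell_i(x)\le0$ for all $i$, and

$$\ell_i(T_ex)=\ell_i(x)-\mu_M(x)-\kappa^2\pi_i(x)\le0.$$

The point $p=M^{-1/2}(e_1+\dots+e_M)$ has norm $1$, lies in $C$ and satisfies $\ell_i(p)=-2i\kappa\xi$. So it is a fixed point.

Next, $T_e$ is an $L$-Lipschitz pseudocontraction. Let $A=I-T_e$, and let $\Delta$ again denote differences between two points. At every point, the numbers $\pi_i$ and $\mu_i-\ell_i$ are nonnegative and their product is zero. Hence $\Delta\pi_i\,(\Delta\mu_i-\Delta\ell_i)\le0$. Since $\Delta\mu_i=\sum_{j\le i}\Delta\pi_j$, we obtain

$$\langle\Delta A,\Delta x\rangle=\sum_i\Delta\pi_i\,\Delta\ell_i\ge\sum_i\Delta\pi_i\,\Delta\mu_i=\frac12\Big[(\Delta\mu_M)^2+\sum_i(\Delta\pi_i)^2\Big]\ge\frac{\|\Delta A\|^2}{2\kappa^2}.$$

The last step uses (14) and $\kappa\ge1$. Thus $A$ is monotone and $\|\Delta A-\kappa^2\Delta x\|\le\kappa^2\|\Delta x\|$. Consequently,

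$$\|\Delta T_e\|\le(2\kappa^2-1)\|\Delta x\|=L\|\Delta x\|.$$

Finally, suppose that $|x_i|\le\xi$ for all $i\ge j$. For $i>j$ we have

$$\ell_i(x)-\ell_j(x)=-2(i-j)\kappa\xi+\kappa(x_j-x_i)\le0,$$

so $\pi_i(x)=0$. Therefore (3) holds with $T_{e,j}x=x+\sum_{i\le j}\pi_i(x)\nu_i$. By Lemma 2.1, there is a frame for which $|\bar x_M|\le\xi$ with probability at least $1-\xi$. On this event, $T_e^k=T_e$ and (14) give

$$r_k(\bar x)\ge\mu_M(\bar x)+|\bar x_0|\ge\ell_M(\bar x)+|\bar x_0|\ge\varepsilon-(2M+1)\kappa\xi.$$

Letting $\xi\to0$ completes the proof. ∎

**Remark 3.2.** (i) The function $\max_i\ell_i$ is a variant of the classical hard function of nonsmooth convex minimization [5]. Its subgradients jump, while the metric projection onto its sublevel set can reveal all hidden directions at once. The running maxima in (14) avoid both defects.

(ii) In Theorem 3.2, one evaluation of $T$ produces a fixed point, and the origin solves the variational inequality. The whole cost comes from asking for a common solution.

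(iii) For deterministic methods with one query per round, the residual bounds of Theorems 3.1 and 3.2 already hold in $\mathbb R^{2N+3}$. Take $\xi=0$ and $\theta=1$. Choose $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to the first $j$ queries, counting the output as query $N+1$.

We now give a matching method. It replaces (2) by a hybrid proximal extragradient step of Solodov and Svaiter [9], computed with Lemma 2.4.

**Algorithm 3.1.** Choose integers $k,K\ge1$. Put $m=\lceil7(L+2)\rceil$, $u_0=0$ and $n=0$.

*Step 1.* Apply $m$ iterations of (5), with $u=u_n$ and $\Lambda=L+2$, to $F_n(z)=2z-T^kz-u_n$. Call the result $z_n$, and put

$$v_n=u_n-(z_n-T^kz_n).$$

*Step 2.* Put

$$w_n=P_C\big[v_n-\tfrac12f(v_n)\big],\qquad u_{n+1}=w_n+\tfrac12\big[f(v_n)-f(w_n)\big].$$

*Step 3.* Record $d_n=(\|z_n-u_n\|^2+\|v_n-w_n\|^2)^{1/2}$. If $n<K-1$, increase $n$ by one and go to Step 1. Otherwise return $\bar x=z_j$, where $j$ minimizes $d_j$.

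The algorithm makes at most $(2m+1)K\le23(L+1)K$ evaluations of $T^k$. It also uses $2K$ evaluations of $f$ and $K$ projections.

**Theorem 3.3.** *Suppose that $\tau_k\le1+\frac1{16K}$. Then, for every problem in $\mathcal P$, the output of Algorithm 3.1 satisfies $r_k(\bar x)\le5/\sqrt K$.*

*Proof.* Let $\eta=\tau_k-1$, and take $p\in Fix(T)\cap Sol^d(C,f)$ with $\|p\|\le1$. The operator $F_n$ is $(L+2)$-Lipschitz and $\frac{15}{16}$-strongly monotone, so it has a zero $z^*$. Lemma 2.4 gives

$$\|F_nz_n\|\le\tfrac27\|u_n-z^*\|\le\tfrac27\Big(\|u_n-z_n\|+\tfrac{16}{15}\|F_nz_n\|\Big).$$

Since $F_nz_n=z_n-v_n$, it follows that

$$\|z_n-v_n\|\le\tfrac12\|z_n-u_n\|.\tag{15}$$

We use twice the identity

$$\|y-p\|^2=\|x-p\|^2-2\langle x-y,z-p\rangle+\|y-z\|^2-\|x-z\|^2.\tag{16}$$

As $T^kp=p$, we have

$$\langle u_n-v_n,z_n-p\rangle\ge-\eta\|z_n-p\|^2\ge-2\eta\|u_n-p\|^2-2\eta\|z_n-u_n\|^2.$$

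By (15), (16) and $\eta\le\frac1{16}$,

$$\|v_n-p\|^2\le(1+4\eta)\|u_n-p\|^2-\tfrac12\|z_n-u_n\|^2.$$

The projection inequality and $\langle f(w_n),w_n-p\rangle\ge0$ give $\langle v_n-u_{n+1},w_n-p\rangle\ge0$. Also $\|u_{n+1}-w_n\|\le\frac12\|v_n-w_n\|$. So (16) yields

$$\|u_{n+1}-p\|^2\le\|v_n-p\|^2-\tfrac34\|v_n-w_n\|^2\le(1+4\eta)\|u_n-p\|^2-\tfrac12d_n^2.$$

Iterating this inequality, we get

$$\sum_{n=0}^{K-1}d_n^2\le2(1+4\eta)^K\le2\exp(1/4).\tag{17}$$

Since $Q(v_n)=v_n-w_n$, (15) also gives

$$r_k(z_n)\le\|u_n-v_n\|+\|v_n-w_n\|+\tfrac52\|z_n-v_n\|\le\tfrac{11}4\|z_n-u_n\|+\|v_n-w_n\|\le3d_n.\tag{18}$$

The result follows from (17), (18) and $18\exp(1/4)<25$. ∎

Combining the three theorems, we obtain the following corollaries.

**Corollary 3.1.** *Let $N\ge0$, let $k$ be odd, and put $t=(L+1)/(N+1)$. Then*

$$\mathcal E_k(N)\ge\max\{t-2,\sqrt{t/2}\}\ge\tfrac15(t+\sqrt t).$$

*If $\tau_k\le1+\frac1{16(N+1)}$, then also $\mathcal E_k(N)\le125(t+\sqrt t)$. This condition holds for $k=1$ when $\tau_1=1$, and always for all sufficiently large $k$.*

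*Proof.* For an involution and odd $k$, we have $T^k=T$. Since $1-\gamma=2/(L+1)$, Theorem 3.1 and Bernoulli's inequality give

$$\mathcal E_k(N)\ge\frac{2\gamma^N}{(N+1)(1-\gamma)}=t\gamma^N\ge t-2.$$

Theorem 3.2 gives $\mathcal E_k(N)\ge\sqrt{t/2}$. The first bound is at least $(t+\sqrt t)/5$ for $t\ge4$, and the second is at least $(t+\sqrt t)/5$ for $t\le4$.

For the upper bound, suppose first that $N\ge23(L+1)$. Then $K=\lfloor N/(23(L+1))\rfloor\ge1/(47t)$, and Theorem 3.3 gives $\mathcal E_k(N)\le35\sqrt t$.

Suppose next that $N<23(L+1)$, so that $\sqrt t>1/5$. Return the point $z$ produced by $\lfloor N/2\rfloor$ iterations of (5) for $F=2I-T^k$, with $u=0$ and $\Lambda=L+2$. Let $p$ be as in the proof of Theorem 3.3. Since $Fp=p$, strong monotonicity gives

$$\|x-p\|\le\tfrac{16}{15}(\|Fx\|+1),\quad\forall x\in H.$$

In particular, the zero of $F$ has norm at most $31/15$. If $N\ge2$, then $\lfloor N/2\rfloor\ge(N+1)/4$, and Lemma 2.4 gives $\|Fz\|\le25t$. If $N\le1$, then $z=0$ and $\|Fz\|\le L+1\le2t$. In both cases, using $Q(p)=0$, we conclude that

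$$r_k(z)\le\|Fz\|+\|z\|+\tfrac52\|z-p\|\le5(\|Fz\|+1)\le125t+25\sqrt t.\qquad∎$$

**Corollary 3.2.** *There is an absolute constant $c$ such that, for every sequence $\tau_n\to1$ and every $N\ge46(L+1)$,*

$$\sqrt{\frac{L+1}{2(N+1)}}\le\mathcal E_1(N)\le\frac{cL^{3/2}}{\sqrt N}.$$

*Proof.* The lower bound is Theorem 3.2. Let $K$ be the largest even integer not exceeding $N/(23(L+1))$, and choose $k$ with $\tau_k,\tau_{k+1}\le1+\frac1{16K}$. Run Algorithm 3.1 with exponent $k$ for even $n$ and exponent $k+1$ for odd $n$. Estimates (15), (17) and (18) remain valid, each with the exponent in use.

By (17), some even $n$ has $d_n+d_{n+1}=O(K^{-1/2})$. For this $n$,

$$\|z_{n+1}-z_n\|\le\|z_{n+1}-u_{n+1}\|+\|u_{n+1}-v_n\|+\|v_n-z_n\|\le d_{n+1}+2d_n.$$

Hence

$$\|z_n-T^{k+1}z_n\|\le3d_{n+1}+(L+1)(d_{n+1}+2d_n).$$

Return $y=T^kz_n$. Then $\|y-z_n\|\le r_k(z_n)\le3d_n$, and so

$$r_1(y)\le r_k(z_n)+\|z_n-T^{k+1}z_n\|+\tfrac52\|y-z_n\|=O(LK^{-1/2}).$$

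Since $K\ge N/(46(L+1))$, the upper bound follows. ∎

## 4. Conclusions

We have bounded from below the cost of problem (1) on the class $\mathcal P$, allowing arbitrary powers of $T$, parallel queries and randomization. For $0<\varepsilon\le1/2$, guaranteeing an expected residual of at most $\varepsilon$ takes at least $(L+1)/(2\varepsilon^2)-1$ rounds. Algorithm 3.1 attains this order when $T$ is pseudocontractive, and for general $T$ when the residual is measured with a sufficiently high power. On the class $\mathcal I_L$ of involutions, the minimax error and residual are given exactly by (7).

For general $\{\tau_n\}$ and the residual $r_1$, Corollary 3.2 shows that the exact order in $N$ is $N^{-1/2}$. In that case, our bounds place the dependence on $L$ between $L^{1/2}$ and $L^{3/2}$, and we leave this gap open.
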